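# Doubly Exponential Generation of Conjugate Directions by a Fixed Sequence of Plane Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell's technique for generating conjugate directions without derivatives alternates normalization with post-multiplication by an orthogonal matrix. We show that these matrices can be fixed in advance so that, on a positive definite quadratic and in exact arithmetic, convergence is doubly exponential from every start. If the initial normalized Gram matrix has order $n$ and condition number at most $\kappa$, then $O(n^3\log\log\kappa+n^2\log\log(1/\epsilon))$ plane rotations, through five fixed angles and their negatives, bring it within $\epsilon$ of the identity. With $O(n^3\log n)$ further rotations, one infinite sequence serves for all $\kappa$ and $\epsilon$. For $n=3$ we prove that no finite sequence of plane rotations terminates on all quadratics, that both double logarithms are necessary for any finite set of angles with algebraic cosines, and that rotations through $\pm\pi/4$ alone need $\Omega(\sqrt{\log\kappa})$ steps.

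**1. Introduction.** A direction set method for minimization works well once its search directions are nearly conjugate. Powell's method of 1964 [1] makes them conjugate after finitely many line searches on a quadratic. However, the searches must be exact, and the directions can become linearly dependent. Brodlie [2] removed both defects by imitating the Jacobi eigenvalue process, at the price of finite termination. A second technique of Powell [3] is simpler than either. Each direction is scaled to have unit curvature, the matrix of directions is post-multiplied by an orthogonal matrix, and the two operations are repeated. The determinant of the normalized directions never decreases, and no mixed second derivative is needed.

Nazareth [4] studied this technique for plane rotations through $\pm\pi/4$. He showed that cycling is possible, and proved convergence for a recursively defined class of cyclic patterns. He also observed that an annihilated element can be restored to its former size by later steps. He therefore proposed estimating mixed derivatives to obtain ultimate quadratic convergence, and expected the same limitation to affect any fixed class of orthogonal matrices.

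The global rates that we know of are all linear, and concern random choices. Shah and Detherage [5] and Detherage and Shah [6] analyze pairwise orthogonalization with uniformly random pairs. The analysis in [6] covers Nazareth's step and gives $O(n^2\log(n\kappa/\epsilon))$ steps, where $\kappa$ is the initial condition number and $\epsilon$ the final error. Powell's iteration is also the map computed by a linear network with square orthogonal weights and batch normalization. For Haar distributed weights, Meterez et al. [7] prove geometric convergence in expectation. Some polar decomposition iterations need only about $\log\log\kappa$ steps [8], [9], but each of their steps inverts or factorizes a matrix.

Here we show that Powell's technique itself attains a doubly logarithmic bound, in both $\kappa$ and $1/\epsilon$, with rotations chosen without any knowledge of the quadratic. The dependence on these two parameters is thus reduced exponentially, at the cost of a factor $n$ in the term involving $\kappa$. The algorithm is given in Section 2 and analyzed in Section 3. In Section 4 we show that for three variables, and finitely many angles with algebraic cosines, the bound has the best possible order. For more variables we show that such angles can improve on the dependence on $\epsilon$ only through exact termination, whose possibility we leave open.

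**2. The Algorithm.**

2.1. *Steps and Schedules.* Let $\psi$ be a quadratic in $n\ge2$ variables with positive definite Hessian $A$. Let $D=(d_1,\dots,d_n)$ consist of linearly independent directions with $d_i^TAd_i=1$. The *step* $(p,q,\theta)$ forms

$$\bar d_p=d_p\cos\theta+d_q\sin\theta,\qquad \bar d_q=-d_p\sin\theta+d_q\cos\theta, \tag{2.1a}$$

and normalizes these two directions. Their lengths come from function values, since $d^TAd=\psi(w+d)-2\psi(w)+\psi(w-d)$ at any point $w$. Line searches do not affect the directions when $\psi$ is quadratic, so we omit them.

A *schedule* is a list of steps chosen independently of $A$ and $D$. Put $G=D^TAD$. We call the initial $G$ the *start*, and $\|G-I\|_F$ the *error*. Every positive definite matrix with unit diagonal is a possible start. Condition numbers are spectral, and we write

$$\ell(s)=\log_2\log_2(4s),\qquad s\ge1 .$$

2.2. *Basic Relations.* In the analysis we replace each vector $d$ by $A^{1/2}d$, so that conjugacy becomes orthogonality and $G=D^TD$. The *pivot* of a step is $c=d_p^Td_q$. The squared lengths of the vectors (2.1a), which we call *radicands*, are $r_\pm^2=1\pm c\sin2\theta$. With primes denoting new values,

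$$c'=\frac{c\cos2\theta}{r_+r_-},\qquad \det G'=\frac{\det G}{1-c^2\sin^22\theta}. \tag{2.2a}$$

The second relation is a case of Powell's theorem. It also holds for the Gram matrix of any subset of the directions containing $d_p$ and $d_q$.

Since $G$ has trace $n$, we have $-\log\det G=\sum(\lambda_i-1-\log\lambda_i)$, summed over its eigenvalues. A term is at most $(\lambda_i-1)^2$ if $\lambda_i\ge1/2$. It is at least $(\lambda_i-1)^2/4$ if $\lambda_i\le2$, and exceeds $1/4$ otherwise. Hence, by (2.2a),

(2.2b) *if the error is $e\le1/2$, then $-\log\det G\le e^2$, and the error stays at most $2e$ under any further steps.*

2.3. *Compound Steps.* Let $\varphi=\frac12\arccos\frac89$. Let $\tau=\pi/N$, where $N$ is a large absolute integer fixed in Section 3, and put $h=2\tau^2$. We use three lists of rotations, each applied to a single pair of directions.

- The *full step* has angles $\pi/4,\ -\pi/4$.
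- The *over-relaxed step* has angles $\pi/12$ (five times), $-5\pi/12,\ \varphi,\ -\varphi$.
- The *weak step* has angles $\tau,\ -\tau$.

The full step post-multiplies a pair by the inverse square root of its $2\times2$ Gram matrix. It is therefore Löwdin's symmetric orthogonalization [10] of that pair, and it turns each vector through less than $\pi/4$. The second list imitates successive over-relaxation [11] with parameter $4/3$.

Let $E$ be a set of directions and $x$ another direction. A full, over-relaxed or weak *row on $x$* applies the corresponding compound step to $x$ and each member of $E$ in turn. A *sweep* of a set applies the full step once to each of its pairs, in any fixed order.

2.4. *The Resulting Algorithm.* Let $K$ be the least integer with $(1-h/10)^K\le\tau$. The following procedure adds $d_k$, $k\ge3$, to a nearly conjugate set $d_1,\dots,d_{k-1}$. In it $x$, $y$ and $E$ denote the current values of $d_{k-1}$, $d_k$ and $(d_1,\dots,d_{k-2})$.

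*Procedure Insert$(k,L)$.*

(i) Apply the full step to $(x,y)$.

(ii) Repeat $K$ times: weak row on $x$; sweep of $E$; full step on $(x,y)$.

(iii) Apply one rotation through $\pi/4$ to $(x,y)$.

(iv) Repeat $K$ times: weak row on $x$; sweep of $E$; weak row on $y$; sweep of $E$.

(v) Repeat $L$ times: full row on $x$; over-relaxed row on $y$; full row on $x$; sweep of $E$.

(vi) Apply the full step to $(x,y)$, and then four sweeps to $d_1,\dots,d_k$. $\square$

*Algorithm D$(L,L')$.* Apply the full step to $(d_1,d_2)$. Call Insert$(k,L)$ for $k=3,\dots,n$. Finish with $L'$ sweeps of all $n$ directions. $\square$

The algorithm contains no tests, so it is a schedule. Its angles belong to

$$\Theta_0=\{\pm\pi/4,\ \pm\pi/12,\ \pm5\pi/12,\ \pm\varphi,\ \pm\tau\},$$

and all of them have algebraic cosines.

**3. Convergence from an Arbitrary Start.**

THEOREM 3.1. *There are absolute constants $\tau$ and $C$ with the following property. Let $n\ge2$, $\kappa\ge1$ and $0<\epsilon\le1$. Algorithm D$(\lceil\ell(\kappa)\rceil,\lceil\ell(1/\epsilon)\rceil)$ takes at most*

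$$C\bigl(n^3\ell(\kappa)+n^2\ell(1/\epsilon)\bigr)$$

*steps, and ends with error at most $\epsilon$ from every start of condition number at most $\kappa$.*

THEOREM 3.2. *There is an absolute constant $C$, and for each $n\ge2$ one infinite schedule with angles in $\Theta_0$, with the following property. From any start, of condition number $\kappa$, the error after $m$ steps is at most*

$$2^{-2^{m/(Cn^2)}}\qquad\text{whenever}\quad m\ge Cn^3\bigl(\log_2n+\ell(\kappa)\bigr).$$

3.1. *Outline of the Proof.* By (2.2a), a step increases the determinant by a large factor only if its two directions are nearly parallel. A near linear dependence, however, may involve all the directions, with unknown coefficients. The purpose of Insert is to move that dependence into the prescribed pair $(x,y)$, by making both $x$ and $y$ orthogonal to $E$. One full step then removes it.

That last step magnifies the inner products with $E$ by about $\sigma^{-1/2}$, where $\sigma=1-(x^Ty)^2$ may be as small as about $1/\kappa$. They must therefore be made very small first. Parts (i)–(iv) reduce them to a small constant in a number of repetitions that does not depend on the data. Each repetition of (v) then multiplies them, to first order, by at most $\sigma/3$. They consequently converge quadratically until they fall below $\sigma$, which is the accuracy that (vi) requires.

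3.2. *Lemmas.* We state the lemmas in the order in which they are used. All proofs are in Appendix A.

*Notation.* In this section $O(\cdot)$ involves only absolute constants, independent of $n$, $\tau$ and the data. It refers to the Euclidean norm for vectors and the Frobenius norm for matrices, unless we say otherwise. The lemmas hold for all sufficiently small $\tau$, and $\tau$ is then fixed once. We put $\omega=1$ for the full step and $\omega=4/3$ for the over-relaxed step.

LEMMA 3.1. *A compound step post-multiplies a pair with inner product $c$ by a matrix $I+B$.*

(i) *For the full and over-relaxed steps, if $|c|\le1/2$, the off-diagonal entries of $B$ are $-\omega c/2+O(c^2)$ and the diagonal entries are $O(c^2)$.*

(ii) *For the weak step, if $|c|\le0.95$, the off-diagonal entries are $-hc+O(\tau^3|c|)$ and the diagonal entries are $hc^2+O(\tau^3c^2)$.*

The next lemma shows that the effects of compound steps on distinct pairs add up, with a remainder that does not grow with the dimension.

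LEMMA 3.2. *Let $X$ have unit columns and $X^TX=I+F$. Apply one kind of compound step once to each member of a list of distinct pairs. Let $H$ be the symmetric matrix that agrees with $F$ on these pairs and is zero elsewhere.*

(i) *For full or over-relaxed steps, if $\|F\|_F$ is below a suitable absolute constant, the result is $X\bigl(I-\frac\omega2H+O(\|F\|_F^2)\bigr)$.*

(ii) *For weak steps, if $\|F\|_F\le2$ and all $|H_{pq}|\le0.9$, the result is $X\bigl(I-hH+h\,\mathrm{diag}(H^2)+O(\tau^3)\bigr)$.*

COROLLARY. *There is an absolute constant $C_0\ge1$ such that a sweep of a set with sufficiently small error $e$ post-multiplies it by $I+O(e)$ and leaves error at most $C_0e^2$.*

Let $f=\|E^TE-I\|_F$, and let $\Pi$ be the orthogonal projector on the span of $E$. For a unit vector $v$ put

$$\mu(v)=v^T\Pi v,\qquad s(v)=\sqrt{\mu(v)(1-\mu(v))}=\|\Pi v-\mu(v)v\|.$$

A weak row turns $x$ and the span of $E$ away from each other. The next lemma measures this, and bounds the side effect on other vectors.

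LEMMA 3.3. *Suppose $f\le\tau^2$ and $\mu(x)\le3/4$. After a weak row on $x$ and a sweep of $E$, we have $f'\le\tau^2$, $\|\Pi'-\Pi\|_2=O(h)$, and*

$$x'=x-h(\Pi x-\mu(x)x)+O(\tau^3), \tag{3.2a}$$

$$\mu'(x')=\mu(x)-4hs(x)^2+O(\tau^3), \tag{3.2b}$$

$$\mu'(v)\le\mu(v)+2hs(x)s(v)+O(\tau^3)\quad\text{for every unit }v. \tag{3.2c}$$

The global part of the argument follows. It makes no assumption about how close $d_k$ is to the span of its predecessors.

LEMMA 3.4. *Suppose $d_1,\dots,d_{k-1}$ have error at most $\tau^2$ on entry to Insert. At the end of part* (iv), *$f\le\tau^2$, $\mu(x)=O(\tau)$ and $\mu(y)=O(\tau)$.*

For the local part put

$$\eta=\|E^Tx\|+\|E^Ty\|+f,\qquad \sigma=1-(x^Ty)^2.$$

LEMMA 3.5. *There is an absolute constant $C_1$ such that, if $\eta$ is sufficiently small, one repetition of part* (v) *gives*

$$\eta'\le\tfrac13\sigma\eta+C_1\eta^2,\qquad|\sigma'-\sigma|\le C_1\eta^2. \tag{3.2d}$$

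These combine into the main lemma.

LEMMA 3.6. *Suppose $d_1,\dots,d_{k-1}$ have error at most $\tau^2$, and the squared distance of $d_k$ from their span is at least $1/\kappa$. If $L\ge\ell(\kappa)$, then after Insert$(k,L)$ the directions $d_1,\dots,d_k$ have error at most $\tau^2$.*

Theorems 3.1 and 3.2 follow from Lemma 3.6 by induction on $k$. See Appendix A.

**4. Limits on the Rate of Convergence.** For $n=2$, one rotation through $\pi/4$ gives exact conjugacy. Nothing of this kind is possible for $n=3$.

THEOREM 4.1. *Let $n=3$. For every finite schedule, with arbitrary real angles, there is a start from which the final error exceeds $1/2$.*

THEOREM 4.2. *Let $n\ge2$, and let $\Theta$ be a finite set of angles with algebraic cosines. There is a constant $C=C(n,\Theta)$ such that a schedule of length $m\ge1$ with angles in $\Theta$ either gives error zero from every start, or gives error at least $\exp(-C^m)$ from some start of condition number at most $3$.*

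THEOREM 4.3. *Let $n=3$, $\kappa\ge3$ and $0<\epsilon\le1/2$. Suppose a schedule of length $m$ gives error at most $\epsilon$ from every start of condition number at most $\kappa$.*

(i) *If its angles lie in a finite set $\Theta$ with algebraic cosines, then $m\ge c_\Theta(\ell(\kappa)+\ell(1/\epsilon))$, where $c_\Theta>0$ depends only on $\Theta$.*

(ii) *If its angles are all $\pm\pi/4$, then $m\ge c_0\sqrt{\log\kappa}$, where $c_0>0$ is absolute.*

Thus, for $n=3$ and angles in $\Theta_0$, the shortest successful schedule has length of exact order $\ell(\kappa)+\ell(1/\epsilon)$. No ordering of the rotations used in [4] achieves this in general.

Three lemmas are needed. In them and in the proofs for this section, $m\ge1$, and $C$ denotes constants that may change from line to line. They may depend on $n$, and on $\Theta$ where it is involved. The *computed quantities* of a run are the radicands, the entries of the successive Gram matrices, and the squared error.

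LEMMA 4.1. *Consider a schedule of length $m$.*

(i) *Let the initial entries of $G$ be rational functions of $z$ of degree at most $2$. Make any choice of the square roots, and suppose no radicand vanishes identically. Then each computed quantity that is not identically zero has at most $C^m$ zeros on the Riemann surface of the run.*

(ii) *Let the angles lie in a finite set $\Theta$ with algebraic cosines. Let the initial entries be rational numbers with numerators and denominators bounded by $\exp(O(m))$, and suppose no radicand is zero. Then each nonzero computed quantity has modulus at least $\exp(-C^m)$.*

For $n=3$, let $G(t,s)$ have unit diagonal and entries

$$g_{12}=0,\qquad g_{13}=s\cos t,\qquad g_{23}=s\sin t.$$

Its eigenvalues are $1$ and $1\pm s$. The singular matrix $G(t,1)$ is the Gram matrix of the coplanar vectors $1,\ i,\ z=e^{it}$. We call the run from it the *planar run*. It is defined as long as no radicand is zero, and its Gram matrices remain singular.

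The next lemma rests on the fact that averaging two of the numbers $0,0,1$ at a time never makes all three equal. This fact is familiar from finite-time gossip algorithms [12].

LEMMA 4.2. *For any schedule of length $m$, with arbitrary real angles, the planar run meets a zero radicand for at most $C^m$ values of $z$ on the unit circle.*

LEMMA 4.3. *If all radicands of a planar run of length $m$ are at least $\rho\in(0,1]$, there is a start of condition number at most $(C/\rho)^{2m+1}$ from which the final error exceeds $1/2$.*

**5. Conclusion.** A fixed class of orthogonal matrices does not restrict Powell's technique to linear convergence. Following each rotation through $\pi/4$ by its transpose already gives local quadratic convergence, by the Corollary to Lemma 3.2. Four further angles make the global cost doubly logarithmic in the condition number.

Powell's technique also allows several disjoint rotations in one orthogonal matrix. If a sweep takes its pairs in order of increasing $p+q$, then pairs with equal sums can be treated together. The bound of Theorem 3.1 becomes $O(n^2\ell(\kappa)+n\,\ell(1/\epsilon))$ such iterations.

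Our results concern quadratics in exact arithmetic, and the constant $K$ is large. We do not propose Algorithm D as a substitute for forming and factorizing a difference Hessian when that is practical. Two questions remain. We do not know whether the factor $n^3$ can be reduced to $n^2$. Nor do we know whether Theorem 4.1 extends to $n\ge4$. Its proof does not, because four numbers can be equalized by pairwise averaging.

**Appendix A.**

*Proof. Lemma 3.1.* (i) Let $R(\theta)$ be the rotation matrix in (2.1a), and let $J$ be the $2\times2$ matrix with zero diagonal and unit off-diagonal entries. One step post-multiplies the pair by

$$R(\theta)\,\mathrm{diag}(r_+^{-1},r_-^{-1})=(I+cS_\theta+O(c^2))R(\theta),$$

with $S_\theta$ symmetric. By (2.2a) it multiplies $c$ by $\cos2\theta$ to first order, and it never increases $|c|$.

The angles of each compound step sum to zero, and conjugation by a rotation preserves symmetry. The product is therefore $I+cS+O(c^2)$ with $S$ symmetric. The new Gram matrix is $I+c(J+2S)+O(c^2)$. It also equals $I+\lambda cJ+O(c^2)$, where $\lambda=\prod\cos2\theta_j$. Hence $S=-\frac12(1-\lambda)J$. For the full step $\lambda=0$. For the over-relaxed step

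$$\lambda=-(\sqrt3/2)^6(8/9)^2=-1/3 .$$

(ii) Place the pair $u,v$ at polar angles $-\delta/2,\ \delta/2$, where $\cos\delta=c$. Put $a=\tan(\delta/2)$ and $b=(1-\tan\theta)/(1+\tan\theta)$. For small $\theta$, a step moves the pair to polar angles $-\arctan(ab)$ and $\arctan(a/b)$. The addition formulas show that

$$\cot\delta'=\cos2\theta\cot\delta,$$

and that the bisector turns through $\frac12\arctan(\sin\delta\tan2\theta)$.

Each half of the weak step thus increases $\delta$ by $hc\sin\delta+O(\tau^4|c|)$. The two turns of the bisector have opposite signs, and their sum is $O(\tau|\delta'-\delta|)=O(\tau^3|c|)$. So each vector turns away from the other through $hc\sin\delta+O(\tau^3|c|)$.

The unit tangent at $u$ towards $v$ is $(v-cu)/\sin\delta$, and $\sin\delta$ is bounded below. Hence $u'=(1+\alpha)u+\beta v$, with $\beta=-hc+O(\tau^3|c|)$ and $\alpha=O(h|c|)$. The condition $\|u'\|=1$ reads

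$$\alpha(2+\alpha+2\beta c)=-2\beta c-\beta^2,$$

and gives $\alpha=hc^2+O(\tau^3c^2)$. The same argument applies to $v'$. $\square$

*Proof. Lemma 3.2.* Put $e=\|F\|_F$. Let $\gamma=1$ in case (i) and $\gamma=h$ in case (ii), so that $\gamma e$ is small in both cases. Let $c_j$ be the inner product of the $j$th pair when it is reached. Let $I+B_j$ be its compound step, embedded in a matrix of full size, and put $T_j=(I+B_1)\cdots(I+B_j)$. Moduli of matrices and inequalities between matrices are taken entrywise.

Assume inductively that $c_1,\dots,c_t$ lie in the range of Lemma 3.1 and that $\sum_{j\le t}c_j^2\le4e^2$. Let $M=\sum_{j\le t}|B_j|$. The pairs are distinct, so the off-diagonal part of $M$ has norm $O(\gamma e)$. Its diagonal entries sum to $O(\gamma e^2)$. Thus $\|M\|_F=O(\gamma e)\le1/2$.

Put $P=M+M^2+\cdots$ and $Q=P-M$. Then $P=O(\gamma e)$ and $Q=O(\gamma^2e^2)$. Expanding the product gives, for $j\le t$,

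$$|T_j-I|\le P,\qquad\Bigl|T_j-I-\sum_{r\le j}B_r\Bigr|\le Q. \tag{A.1}$$

Let $(p,q)$ be pair number $j+1$. Then $c_{j+1}$ is the $(p,q)$ entry of $T_j^T(I+F)T_j$. The matrix $\sum_{r\le j}B_r$ vanishes in positions $(p,q)$ and $(q,p)$, so (A.1) gives

$$|c_{j+1}-F_{pq}|\le\bigl(Q+Q^T+P^TP+P^T|F|+|F|P+P^T|F|P\bigr)_{pq}.$$

The matrix on the right is the same for all $j\le t$, and its norm is $O(\gamma e^2)$. Hence $(c_1,\dots,c_{t+1})$ differs from the vector of corresponding entries of $F$ by $O(\gamma e^2)$. For small $\gamma e$, this difference is at most $e$, and in case (ii) at most $0.05$. The induction is complete.

By (A.1), the whole product is $I+\sum B_j+O(\gamma^2e^2)$. Substitute Lemma 3.1 and the estimate just obtained for the $c_j$. In case (i) this gives $\sum B_j=-\frac\omega2H+O(e^2)$.

In case (ii), the off-diagonal part of $\sum B_j$ is $-hH+O(\tau^3)$. Also $\sum_j|c_j^2-F_{p_jq_j}^2|=O(h)$ by the Cauchy–Schwarz inequality, so the diagonal part is $h\,\mathrm{diag}(H^2)+O(\tau^3)$.

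For the Corollary take $H=F$ and $\omega=1$. The new Gram matrix is

$$(I-F/2+O(e^2))^T(I+F)(I-F/2+O(e^2))=I+O(e^2).\qquad\square$$

*Proof. Lemma 3.3.* Put $a=E^Tx$, so that $\|a\|\le0.9$. Lemma 3.2(ii) applies to $X=(x,E)$. After the row, the vector $x$ and the matrix $E$ have become

$$x'=x-hEa+h\|a\|^2x+O(\tau^3)$$

and $E+Y$, where

$$Y=-hxa^T+hE\,\mathrm{diag}(a_j^2)+O(\tau^3).$$

Since $\|EE^T-\Pi\|_2\le\tau^2$, we obtain (3.2a).

We have $Y=O(h)$, so $E+Y$ has error $O(\tau^2)$. The sweep reduces this to $O(\tau^4)\le\tau^2$ and preserves the span.

Let $E^+=(E^TE)^{-1}E^T$. The singular values of $E$ are close to $1$, so expanding $\Pi=EE^+$ gives, in the spectral norm,

$$\Pi'=\Pi+(I-\Pi)YE^++\bigl((I-\Pi)YE^+\bigr)^T+O(h^2).$$

Now $(I-\Pi)E=0$ and $a^TE^+=x^T\Pi$. Therefore

$$\Pi'=\Pi-h\bigl((I-\Pi)xx^T\Pi+\Pi xx^T(I-\Pi)\bigr)+O(\tau^3).$$

The Cauchy–Schwarz inequality gives (3.2c). In $x'^T\Pi'x'$, the change of $x$ and the change of $\Pi$ each contribute $-2hs(x)^2$, which gives (3.2b). $\square$

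*Proof. Lemma 3.4.* On entry $f\le\tau^2$, and $x$ makes an angle $O(\tau^2)$ with the orthogonal complement of $E$. After part (i) this angle is at most $\pi/4+O(\tau^2)$. Hence $\mu(x)\le0.7$, and also $x^Ty=0$. In what follows, Lemma 3.3 maintains $f\le\tau^2$.

1. Consider one repetition of (ii), starting with $x^Ty=0$ and $\mu(x)\le0.7$. Put

$$g=x^T\Pi y=(\Pi x-\mu(x)x)^Ty,$$

so that $|g|\le s(x)$. After the row and the sweep, (3.2a) gives $c=x'^Ty=-hg+O(\tau^3)$.

The full step restores orthogonality and replaces $x'$ by $x'-\frac c2y+O(h^2)$. It therefore adds $hg^2+O(\tau^3)$ to $\mu(x)$. By (3.2b), the net change in $\mu(x)$ is at most $-3hs(x)^2+O(\tau^3)$. Since $s(x)^2\ge0.3\mu(x)$, the number $\nu=\mu(x)$ satisfies

$$\nu'\le(1-h/10)\nu+O(\tau^3). \tag{A.2}$$

For small $\tau$ this preserves $\nu\le0.7$. After $K$ repetitions, $\nu\le\tau+O(\tau^3/h)=O(\tau)$.

2. Part (iii) replaces the orthonormal pair by $(y\pm x)/\sqrt2$. Both vectors have projections on the span of $E$ of length at most $(1+O(\sqrt\tau))/\sqrt2$. Thus $\nu=\max(\mu(x),\mu(y))\le0.7$.

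3. Consider one repetition of (iv), starting with $\nu\le0.7$. Its first half changes $\mu$ and $s$, for both vectors, by $O(h)$. So Lemma 3.3 applies to both halves, and $\mu(x)$ changes by at most

$$-h\bigl(4s(x)^2-2s(x)s(y)\bigr)+O(\tau^3).$$

Moreover,

$$4s(x)^2-2s(x)s(y)\ge2s(x)^2-\tfrac12s(y)^2\ge0.6\,\mu(x)-0.5\,\nu .$$

The new value of $\mu(x)$ is therefore at most $(1-0.6h)\mu(x)+0.5h\nu+O(\tau^3)$. The same holds with $x$ and $y$ interchanged. So $\nu$ again satisfies (A.2), and is $O(\tau)$ after $K$ repetitions. $\square$

*Proof. Lemma 3.5.* Put $a=E^Tx$, $b=E^Ty$ and $c=x^Ty$. Apply Lemma 3.2(i) to $(x,E)$. A row on $x$ gives

$$x'=x-\tfrac\omega2Ea+O(\eta^2),\qquad E'=E-\tfrac\omega2xa^T+O(\eta^2).$$

Consequently $c$ and $E^TE$ change by $O(\eta^2)$, and

$$a'=(1-\omega)a+O(\eta^2),\qquad b'=b-\tfrac\omega2ca+O(\eta^2).$$

A row on $y$ acts in the same way with $a$ and $b$ interchanged.

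Put $b_1=b-ca/2$, so that $\|b_1\|\le\eta$. Up to $O(\eta^2)$, the three rows of part (v) give

$$(a,b)\ \to\ (0,b_1)\ \to\ \bigl(-\tfrac23cb_1,\,-\tfrac13b_1\bigr)\ \to\ \bigl(0,\,-\tfrac13(1-c^2)b_1\bigr).$$

By the Corollary to Lemma 3.2, the sweep reduces $f$ to $O(\eta^2)$ and changes $a$ and $b$ by $O(\eta^2)$. This proves (3.2d). $\square$

*Proof. Lemma 3.6.* By (2.2b), the Gram determinant of $d_1,\dots,d_k$ is at least $1/(2\kappa)$ on entry. By (2.2a) it remains so. It is also at most $\sigma$, being a product of successive squared distances, each at most $1$, in which we may take $x$ and $y$ first. Hence $\sigma\ge1/(2\kappa)$ throughout.

Let $\eta_j$ and $\sigma_j$ be the values after $j$ repetitions of (v). Lemma 3.4 gives $\eta_0=O(\sqrt\tau)$. We may therefore assume that Lemma 3.5 applies and that $(C_1+1)\eta_0\le1/6$. Then $\eta_{j+1}\le\eta_j/2$, and

$$\sigma_j\le\sigma_L+C_1\sum_{j\le r<L}\eta_r^2\le\sigma_L+\eta_j .$$

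We claim that $\eta_L\le\sigma_L$. If not, then $\eta_j>\sigma_L$, and so $\sigma_j\le2\eta_j$, for every $j\le L$. By (3.2d), $\eta_{j+1}\le(C_1+1)\eta_j^2$. Therefore

$$\eta_L\le6^{-2^L}\le\frac1{4\kappa}<\sigma_L,$$

a contradiction.

The full step in (vi) makes $(x,y)$ orthonormal. Its matrix has spectral norm $(1-|x^Ty|)^{-1/2}\le(2/\sigma_L)^{1/2}$. The error of the $k$ directions is then at most

$$3\eta_L/\sqrt{\sigma_L}\le3\sqrt{\eta_L}=O(\tau^{1/4}).$$

Four sweeps reduce it to $O(\tau^4)\le\tau^2$. $\square$

*Proof. Theorem 3.1.* Fix $\tau=\pi/N$ so small that the lemmas hold, the Corollary to Lemma 3.2 applies to errors up to $\tau^2$, and $C_0\tau^2\le1/2$. Then $K$ is an absolute constant. For $L\ge1$, Insert$(k,L)$ takes $O(k^2L)$ steps. This gives the stated length.

The first full step makes $d_1,d_2$ orthonormal. Before Insert$(k,L)$ is called, neither $d_k$ nor the span of its predecessors has changed. Their squared distance is at least the least eigenvalue of the start. This is at least $1/\kappa$, since the largest eigenvalue is at least $1$.

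By Lemma 3.6 and induction, the error after Insert$(n,L)$ is at most $\tau^2$. After $L'$ sweeps it is at most $2^{-2^{L'}}\le\epsilon$. $\square$

*Proof. Theorem 3.2.* Run Algorithm D$(L,nL)$ for $L=1,2,4,\dots$ in succession. Stage $L$ has at most $C'n^3L$ steps, with $C'$ absolute.

By (2.2a), $\det G\ge\kappa^{-n}$ at all times. So the squared distance of each direction from the span of its predecessors is always at least $\kappa^{-n}$. Also $\ell(\kappa^n)\le\log_2n+\ell(\kappa)$. By the preceding proof, any stage with $L\ge\log_2n+\ell(\kappa)$ ends with error at most $2^{-2^{nL}}$. By (2.2b), all later errors are at most twice this.

If $m\ge4C'n^3(\log_2n+\ell(\kappa))$, the last stage completed within $m$ steps has $L\ge m/(4C'n^3)$. The error is then at most $2^{-2^{nL-1}}$, and the theorem follows with $C=8C'$. $\square$

*Proof. Lemma 4.1.* Each step uses two square roots, and each new entry of $G$ is obtained by a bounded number of arithmetic operations.

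(i) All quantities lie in a function field of degree at most $4^m$ over $\mathbb C(z)$. Let $\deg u$ be the number of poles of $u$ in that field, with multiplicity. For $u\ne0$ this is also its number of zeros. Both $\deg(u+v)$ and $\deg(uv)$ are at most $\deg u+\deg v$. Also $\deg(1/u)=\deg u$ and $\deg\sqrt u=\frac12\deg u$. The initial degrees are at most $2\cdot4^m$, and each step multiplies the greatest degree by a bounded factor.

(ii) All quantities lie in a number field of degree at most $C4^m$. The absolute logarithmic Weil height obeys the same rules as $\deg$, with an extra $\log2$ for sums. The initial heights are $O(m)$, so all heights are at most $C^m$. By Liouville's inequality, a nonzero algebraic number of degree $N_1$ and height $N_2$ has modulus at least $\exp(-N_1N_2)$. See [13, Section 1.5] for these facts. $\square$

*Proof. Lemma 4.2.* Represent the coplanar directions by complex numbers $u_1,u_2,u_3$ of modulus $1$. The pivot is $c=\frac12(u_p/u_q+u_q/u_p)$, and a step gives

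$$u_p'=\frac{u_p\cos\theta+u_q\sin\theta}{r_+},\qquad\frac1{u_p'}=\frac{u_p^{-1}\cos\theta+u_q^{-1}\sin\theta}{r_+}, \tag{A.3}$$

with similar formulas for $u_q'$.

Carry out these formulas from $(1,i,z)$ in the algebraically closed field of Puiseux series in $1/z$, with arbitrary choices of square roots. Call this a *formal run*. The *order* of a series is its leading exponent of $z$. We claim that the following always holds:

*Exactly two of the $u_j$ have equal order, and their inner product has a purely imaginary limit, possibly zero, as $z\to\infty$.*

This holds initially. A step with $\sin2\theta=0$ is a signed permutation and preserves it. Let $\sin2\theta\ne0$.

1. Suppose $u_p,u_q$ have the same order $\alpha$, and $c\to i\beta$ with $\beta$ real. The radicands tend to $1\pm i\beta\sin2\theta\ne0$. By (A.3), $u_p'$ has order at most $\alpha$ and $1/u_p'$ has order at most $-\alpha$. So $u_p'$ has order $\alpha$, and likewise $u_q'$. By (2.2a),

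$$c'\to\pm i\beta\cos2\theta\,(1+\beta^2\sin^22\theta)^{-1/2},$$

which is imaginary.

2. Suppose their orders are $\alpha>\alpha'$. Then $c$ and both radicands have order $\alpha-\alpha'$. By (A.3), both new directions have order $(\alpha+\alpha')/2$. The third direction has order $\alpha$ or $\alpha'$, which is different. By (2.2a), $c'\to\pm i\cot2\theta$.

This proves the claim, and shows that no radicand of a formal run is identically zero. There are at most $4^m$ formal runs. By Lemma 4.1(i), their radicands have zeros over at most $C^m$ values of $z$ altogether.

Finally, suppose the true planar run at $z_0$ meets a zero radicand. Up to the first such radicand, its quantities extend holomorphically near $z_0$ and are algebraic over $\mathbb C(z)$. The field that they generate embeds over $\mathbb C(z)$ in the Puiseux field, giving the beginning of a formal run. So $z_0$ is one of the values just counted. $\square$

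*Proof. Lemma 4.3.* Consider the convex set of positive semidefinite matrices with unit diagonal for which the radicands of a given step are at least $\rho/2$. By (2.1a) and (2.2a), the step is Lipschitz on this set with constant $C\rho^{-2}$, in the maximum entry norm.

Take $\xi=(\rho/C')^{2m+1}$, with $C'$ a large absolute constant, and start from $G(t,1-\xi)$. By induction, the entries of this run stay within $\rho/10$ of those of the planar run, and its radicands stay above $\rho/2$.

The final matrix is thus within $1/5$, in the spectral norm, of a singular matrix. Its error is at least $4/5$. The start has condition number at most $2/\xi$. $\square$

*Proof. Theorem 4.1.* We may assume $m\ge1$. By Lemma 4.2, some planar run has only positive radicands. Apply Lemma 4.3. $\square$

*Proof. Theorem 4.2.* The final squared error is a real analytic function on the convex set of starts. Suppose it is not identically zero. Then it is nonzero at some point of the cube $|g_{pq}|\le1/(2n)$, $p<q$. Condition numbers on this cube are at most $3$.

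Vary one coordinate of that point within the cube. By Lemma 4.1(i), the function has at most $C^m$ zeros on this segment. We may therefore replace the coordinate by some $1/j$, with $j$ an integer and $2n\le j\le2n+C^m$, keeping the function nonzero. Do this for each coordinate in turn, and apply Lemma 4.1(ii). $\square$

*Proof. Theorem 4.3.* The start $G(0,1/2)$ has condition number $3$ and error greater than $1/2$, so $m\ge1$.

(i) Theorems 4.1 and 4.2 give $\epsilon\ge\exp(-C^m)$. Hence $\ell(1/\epsilon)\le Cm$.

By Lemma 4.2, there is a positive integer $j\le C^m+1$ such that the planar run with $\tan(t/2)=j$ has no zero radicand. Its initial entries are rational, so by Lemma 4.1(ii) all its radicands are at least $\exp(-C^m)$. Lemma 4.3 now gives an unsuccessful start of condition number at most $\exp(C^m)$, for a larger $C$. This number must exceed $\kappa$, so $\ell(\kappa)\le Cm$.

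(ii) By Lemma 4.2 there is an open interval of $t$, of length at least $C^{-m}$, on which the planar run meets no zero radicand. A rotation through $\pm\pi/4$ replaces the arguments of two directions by their mean, plus multiples of $\pi/2$. By continuity these multiples are constant on the interval. So all arguments are affine functions of $t$ there.

Their slopes are initially $0,0,1$. By induction, two directions always have equal slopes and are orthogonal, and the third slope differs from theirs by at least $2^{-m}$.

At any step, then, either the pivot is zero, or it is the cosine of an affine function whose slope has modulus at least $2^{-m}$. That function avoids multiples of $\pi$ on the whole interval. At the midpoint its distance from them is at least $2^{-m-1}C^{-m}$.

All radicands at the midpoint are therefore at least $C^{-m}$, for a larger $C$. Lemma 4.3 gives $\log\kappa\le Cm^2$. $\square$

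1. M. J. D. POWELL, "An efficient method for finding the minimum of a function of several variables without calculating derivatives," *Comput. J.*, v. 7, 1964, pp. 155–162.
2. K. W. BRODLIE, "A new direction set method for unconstrained minimization without evaluating derivatives," *J. Inst. Math. Appl.*, v. 15, 1975, pp. 385–396.
3. M. J. D. POWELL, *Unconstrained Minimization Algorithms Without Computation of Derivatives*, U.K.A.E.A. Harwell Report HL72/1713, 1972.
4. L. NAZARETH, "Generation of conjugate directions for unconstrained minimization without derivatives," *Math. Comp.*, v. 30, 1976, pp. 115–131.
5. R. SHAH & I. DETHERAGE, *A Kaczmarz-Inspired Method for Orthogonalization*, arXiv:2411.16101, 2024.
6. I. DETHERAGE & R. SHAH, *Matrix Factorizations with Uniformly Random Pivoting*, arXiv:2505.02023, 2025.
7. A. METEREZ, A. JOUDAKI, F. ORABONA, A. IMMER, G. RÄTSCH & H. DANESHMAND, *Towards Training Without Depth Limits: Batch Normalization Without Gradient Explosion*, arXiv:2310.02012, 2023.
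8. R. BYERS & H. XU, "A new scaling for Newton's iteration for the polar decomposition and its backward stability," *SIAM J. Matrix Anal. Appl.*, v. 30, 2008, pp. 822–843.
9. Y. NAKATSUKASA & R. W. FREUND, "Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions," *SIAM Rev.*, v. 58, 2016, pp. 461–493.
10. P.-O. LÖWDIN, "On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals," *J. Chem. Phys.*, v. 18, 1950, pp. 365–375.
11. D. YOUNG, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, v. 76, 1954, pp. 92–111.
12. G. SHI, B. LI, M. JOHANSSON & K. H. JOHANSSON, "Finite-time convergent gossiping," *IEEE/ACM Trans. Networking*, v. 24, 2016, pp. 2782–2794.
13. E. BOMBIERI & W. GUBLER, *Heights in Diophantine Geometry*, Cambridge Univ. Press, Cambridge, 2006.
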